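# Tight bounds for repairing the final iterate of non-smooth gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $T$ steps of subgradient descent, with step sizes $1/t$, have been run on a $1$-Lipschitz, $1$-strongly convex function. Harvey, Liaw, Plan and Randhawa showed that every convex combination of the last $k$ iterates can have error $\Omega(\log(T/k)/T)$. We ask whether *any* method can remove this logarithm after the fact. The method receives the last $k$ iterates, makes $k$ further adaptive oracle queries, and reads an arbitrary summary of the run that uses $b$ bits per coordinate.

We prove that, in high dimension and whenever $k4^b=o(T)$, the best possible error is
$$\Big(\frac14+o(1)\Big)\,\frac1T\,\ln\frac{T}{k\,4^b}.$$
Thus one bit of memory per coordinate is worth a factor of four in queries, and the optimal rate can be restored exactly when $k4^b=\Omega(T)$. The lower bound holds for randomized methods with a noiseless oracle, even if the summary is written with full knowledge of the function. The same results hold for Lipschitz convex functions and step sizes $1/\sqrt t$, with $1/\sqrt T$ in place of $1/T$.

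## 1 Introduction

Gradient descent needs to remember only one vector, and that vector is what one would like to output. For non-smooth functions this has a price. With the standard step sizes, the final iterate of stochastic gradient descent (SGD) has error $O(\log(T)/T)$ on strongly convex functions and $O(\log(T)/\sqrt T)$ on Lipschitz functions [16]. Harvey, Liaw, Plan and Randhawa [5] proved that both logarithms are necessary, even without noise.

The logarithm can be avoided by planning ahead. One can maintain a suitable average of the iterates [9, 14, 16], which takes a second vector, or choose step sizes that depend on $T$ [6, 19]. Step sizes that are independent of $T$ do not suffice. Kornowski and Shamir [7] proved this for Lipschitz functions, and de Feo [3] for strongly convex functions.

Suppose instead that the run has already ended. How cheaply can its final iterate be repaired? A common remedy is a *cooldown*, a final phase of extra steps with decaying step size [4]. Known analyses remove the logarithm when the cooldown takes a constant fraction of the run [15]. One might hope that line searches, extrapolation or bundle methods would need far fewer steps. One might also hope that a low-precision copy of an average, or of an old checkpoint, would be enough.

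The closest earlier result is again from [5]: convex combinations of the last $k$ iterates lose a factor $\log(T/k)$. Later work has determined the exact error of the final iterate for constant step sizes [19], its dependence on the dimension [1], and the sharp constants for the best convex combination of all iterates [20]. These results concern points in the convex hull of a trajectory with prescribed step sizes, so they do not constrain a general repair procedure. Classical oracle lower bounds [12] do not apply either, since the procedure starts from the result of $T$ earlier queries. Memory–query trade-offs such as [10, 11] address a different regime, in which cutting-plane methods outperform gradient descent.

We determine the cost of repair over all algorithms, including the leading constant. Without extra memory, nothing asymptotically beats taking $k$ more steps and averaging them. With extra memory, it is asymptotically optimal to store the low-order bits of one random checkpoint.

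## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $f:\mathbb R^d\to\mathbb R$ be convex. Let $x^*$ minimize $f$ on $\mathcal X$ and put $f^*=f(x^*)$. We assume that $f$ is $1$-Lipschitz on $\mathcal X$, meaning that its subgradients there have Euclidean norm at most $1$. We treat two cases together, indexed by $\mu\in\{0,1\}$.

- **Strongly convex case** ($\mu=1$): $f$ is $1$-strongly convex on $\mathcal X$, and $\eta_t=1/t$.
- **Lipschitz case** ($\mu=0$): $\mathcal X$ has diameter at most $2$, and $\eta_t=1/\sqrt t$.

We write $\eta=\eta_T$. In both cases the optimal rate is $\Theta(\eta)$.

An *exact oracle* is a fixed map $x\mapsto(f(x),g(x))$ with $g(x)\in\partial f(x)$. A *noisy oracle* returns a vector $\hat g$ that, conditioned on the past, satisfies $\mathbb E\hat g\in\partial f(x)$ and $\mathbb E\|\hat g\|^2\le1$. Starting from $x_1\in\mathcal X$, SGD computes
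$$x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_t\hat g_t)\qquad(t\in[T]),$$
where $\hat g_t$ is the vector returned at $x_t$, $\Pi_{\mathcal X}$ is the Euclidean projection, and $[T]=\{1,\dots,T\}$.

**Definition 2.1.** Let $k\ge1$ be an integer and let $b\ge0$. A *$(k,b)$-repair scheme* consists of an encoder and a decoder. They know $\mathcal X$, $x_1$ and $T$, and they share a random seed that is independent of $f$ and of the run.

1. The encoder sees the whole run and chooses one of at most $2^{bd}$ messages.
2. The decoder receives the message and the iterates $x_{T+2-k},\dots,x_{T+1}$. It makes at most $k$ adaptive oracle queries and outputs a point $\hat x\in\mathcal X$.

Both may be arbitrary measurable procedures with exact real arithmetic and unlimited working memory.

Throughout the paper,
$$\ell=\ln\frac{T}{k\,4^b}.$$
We assume $\ell\ge\ell_0$ for a sufficiently large absolute constant $\ell_0$, unless stated otherwise. Note that $T\ge e^\ell$. Constants hidden by $O(\cdot)$ are absolute and do not depend on $\ell_0$.

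## 3 Our Contributions

Each result below holds in both the strongly convex case and the Lipschitz case.

### 3.1 Lower bound

**Theorem 3.1.** Let $d\ge T^2$. There are a ball $\mathcal X\subset\mathbb R^d$ centered at $x_1=0$ and a distribution over functions $f$ as in Section 2, with exact oracles, such that every $(k,b)$-repair scheme satisfies
$$f(\hat x)-f^*\ \ge\ \eta\Big(\frac\ell4-3\ln\ell\Big)$$
with probability at least $1-2^{-d}$. This holds even if the encoder knows $f$ and its oracle.

Already for $b=0$, this extends the $\log(T/k)$ bound of [5] from convex combinations to all algorithms that make $k$ more queries. In particular it covers every cooldown of length $k$, adaptive or not. Some lower bound on $d$ is needed, since a cutting-plane method solves the problem from scratch with $O(d\log T)$ queries.

### 3.2 Upper bound

**Theorem 3.2.** For every $d$, $\mathcal X$ and $x_1$, there is a $(k,b)$-repair scheme such that, for every $f$ and every exact oracle,
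$$\mathbb E\big[f(\hat x)-f^*\big]\ \le\ \eta\Big(\frac\ell4+\ln\ell\Big).$$
For a noisy oracle, the same bound holds for $\mathbb E[(f(\hat x)-f^*)\mathbf 1_{\mathcal G}]$, where $\mathcal G$ is an event of probability at least $1-1/\ell$.

The scheme uses no function values. We make no claim about its running time.

### 3.3 The trade-off

Let $\operatorname{Err}(T,k,b)$ be the minimax expected error of $(k,b)$-repair schemes with exact oracles, for the worst choice of $d$, $\mathcal X$ and $x_1$.

**Corollary 3.3.** We have $\operatorname{Err}(T,k,b)=\eta\,(\ell/4\pm O(\ln\ell))$. For arbitrary budgets $k(T)$ and $b(T)$, we have $\operatorname{Err}=O(\eta)$ if and only if $k4^b=\Omega(T)$.

Both statements follow from the two theorems. (If $\ell<\ell_0$ and $T$ is large, first reduce the budgets until $\ell_0\le\ell\le\ell_0+1$.)

For example, $T^\alpha$ queries and $\beta\log_4T$ bits per coordinate, with $\alpha+\beta<1$, leave an error of $\frac14(1-\alpha-\beta+o(1))\,\eta\ln T$. With $O(1)$ queries, the optimal rate requires $\frac12\log_2T-O(1)$ bits per coordinate.

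**Remark 3.4.** For $k=1$ and $b=0$ our scheme returns $x_{T+1}$. So the final iterate itself has worst-case error $(\frac14+o(1))\eta\ln T$. For constant step sizes, the coefficient $\frac14$ is due to Zamani and Glineur [19].

## 4 Techniques

**A rigid trajectory.** We start from the triangular construction of [5], in which each step uses a fresh coordinate and the function value slowly climbs. That example is trivial to repair, because its starting point already has error $O(\eta)$. We add a first phase in which gradient descent makes real progress, and we flatten the end of the climb.

The resulting trajectory is rigid: a point near both its convex hull and the span of the final iterate and $2k$ of the gradients is nearly as bad as the final iterate (Lemma 5.5). The reason is that each gradient of the climb is a tiny useful vector plus a large spike in its own coordinate. Moving far along a few gradients creates spikes that no point of the hull has.

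**Hiding the trajectory.** We would like to force the decoder to stay near the hull by adding a penalty. However, a subgradient of the penalty tells the decoder how to cancel its spikes. We therefore spread the construction over $K\gg k$ copies and take the maximum of $K$ separate penalties. One query exposes at most one copy, so most copies remain unexposed.

**Handling the message.** We rotate the function at random, as is usual in oracle lower bounds. The usual analysis fails here, since $bd$ bits can describe a hidden direction quite accurately. Instead we take a union bound over all messages and all sequences of pieces that the oracle might use. A further penalty, similar in purpose to the barrier in [10], confines good points to the vicinity of a hidden low-dimensional subspace. We build it from $e^{O(d/k)}$ linear functions, so there are only $e^{O(d)}$ sequences to count. This economy weakens the penalty by a factor $\sqrt k$, and the message gains the decoder a further factor $2^b$. The square of their product is the quantity $k4^b$.

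**Upper bound.** A random one of the last $n$ iterates has error about $\frac14\eta\ln(T/n)$. By the distance estimate of [5], it is within about $\eta\sqrt n$ of the final iterate. The message locates it to within about $2^{-b}\eta\sqrt n$. Then $k$ more steps absorb the remaining distance, provided that $n\lesssim k4^b$.

## 5 Lower bound: a rigid trajectory

Set
$$n=\lceil k4^b\ell^{10}\rceil,\qquad m=\lceil T/\ell^{10}\rceil,\qquad N=T+n,\qquad\gamma=\eta\ell^4,\qquad\kappa=1-3/\ell.$$
Let $\rho=1$ if $\mu=0$, and $\rho=1/\ell$ if $\mu=1$. Since $\ell$ is large,
$$k\ell^{10}\le n\le2T\ell^{10}e^{-\ell}\le T/\ell^{30}\le m\le2T/\ell^{10}.\tag{1}$$
For $1\le i\le t\le T$, let $\omega_{i,t}=\eta_i$ if $\mu=0$, and $\omega_{i,t}=1/t$ if $\mu=1$. These weights are non-increasing in $i$ and satisfy $\eta\le\omega_{i,t}\le\eta_i$.

Define $p,a\in\mathbb R^N$ and scalars $s_j$ by
$$p_j=\sqrt{\gamma\,\omega_{j,m}}\ \ (j\le m),\qquad s_j=\kappa\,\frac{\min\{j,T\}}{T}\ \ (m<j\le N),\qquad a_j=\frac{s_j}{2(N-j)}\ \ (m<j\le T).$$
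All other coordinates of $p$ and $a$ are zero. For $y\in\mathbb R^N$, let
$$L_t(y)=\begin{cases}\gamma\,(1-y_t/p_t)&(1\le t\le m),\\[2pt]\mu\langle p,p-y\rangle+\sum_{j<t}a_jy_j-s_ty_t&(m<t\le N),\end{cases}$$
$$F(y)=\max_{t\in[N]}L_t(y),\qquad\varphi(y)=F(y)+\frac\mu2\|y\|^2.$$
Write $h_t=\nabla L_t$, and let $e_t$ be the standard basis vectors. For $t>m$,
$$h_t=s_t(q_t-e_t),\qquad\text{where}\quad q_t=\frac1{s_t}\Big(\sum_{j<t}a_je_j-\mu p\Big).$$

Claims 5.1, 5.2 and 5.4 below are direct calculations, given in Appendix B.

**Claim 5.1.**

- (a) $\|p\|^2\ge\gamma\eta m$. Moreover, $\|p\|^2=\gamma$ if $\mu=1$, and $\|p\|^2\le3/\ell$ if $\mu=0$.
- (b) $\|q_t\|\le1/\sqrt n$ for $t>m$.
- (c) $\|h_t\|\le1-2/\ell$ for all $t$.

**The iterates.** Let $z_1=0$ and $z_{t+1}=(1-\mu\eta_t)z_t-\eta_th_t$ for $t\in[T]$. Equivalently,
$$z_{t+1}=-\sum_{i\le t}\omega_{i,t}h_i.\tag{2}$$

**Claim 5.2.** For $t\in[T+1]$:

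- (a) $z_t$ is positive on coordinates $1,\dots,t-1$ and zero elsewhere.
- (b) If $t>m$, then $z_{t,j}=p_j$ for $j\le m$, and $\eta s_j/2\le z_{t,j}\le\eta$ for $m<j<t$. In particular, $z_{m+1}=p$.
- (c) $\langle p,z_t\rangle\le\|p\|^2$ and $\|z_t\|\le\rho$.

**Claim 5.3.** $F(z_t)=L_t(z_t)\ge0$ for all $t\in[T+1]$, and $F(p)=0$.

*Proof.* Suppose $t\le m$. Then $z_t$ is non-negative and supported on $[t-1]$. So $L_i(z_t)\le\gamma$ for $i\le m$, with equality at $i=t$. For $i>m$ we have $L_i(z_t)=\mu\langle p,p-z_t\rangle\le\mu\|p\|^2\le\gamma$.

Suppose $t>m$. Then $L_i(z_t)=0$ for $i\le m$, and $\langle p,p-z_t\rangle=0$. For $i\ge t$ we have $L_i(z_t)=\langle a,z_t\rangle\ge0$. For $m<i<t$ we have $L_i(z_t)\le\langle a,z_t\rangle$. Taking $t=m+1$ gives $F(p)=0$. ∎

Let $H=\langle a,z_{T+1}\rangle$ be the height of the climb.

**Claim 5.4.** $\frac\eta4(\ell-10\ln\ell-10)\le H\le\eta\ell$.

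**Rigidity.** Let $\mathcal C$ be the convex hull of $z_1,\dots,z_{T+1}$. For $J\subseteq[N]$, let $V_J$ be the linear span of $z_{T+1}$ and $\{h_t:t\in J\}$. We express rigidity through a linear functional, so that it can later be averaged over copies.

**Lemma 5.5 (Main Technical Lemma).** For every $J\subseteq[N]$ with $|J|\le2k$, there is a vector $w\in\mathbb R^N$ such that the following hold for all $y\in\mathbb R^N$.

- (i) $\langle w,y\rangle\ge-2H-3\operatorname{dist}(y,\mathcal C)/\sqrt n$.
- (ii) $\langle w,y\rangle\ge-O\big(\operatorname{dist}(y,V_J)+\operatorname{dist}(y,\mathcal C)+\eta\sqrt k\big)/\sqrt n$.
- (iii) If $\varphi(y)-\varphi(p)\le\eta\ell$, then $\varphi(y)-\varphi(p)\ge H+\langle w,y\rangle-\eta$.

*Proof.* Write $z=z_{T+1}$, and let $\bar a=a-\frac\kappa n\sum_{t>T}e_t$. The average of $L_{T+1},\dots,L_N$ is $\mu\langle p,p-y\rangle+\langle\bar a,y\rangle$. Since $F(p)=0$, this gives
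$$\varphi(y)-\varphi(p)\ \ge\ \langle\bar a,y\rangle+\frac\mu2\|y-p\|^2\ \ge\ \langle\bar a,y\rangle.\tag{3}$$
Also $\|\bar a\|^2\le\frac14\sum_{i\ge n}i^{-2}+\frac1n\le\frac4n$. Points of $\mathcal C$ are non-negative and vanish beyond coordinate $T$. Hence $\langle\bar a,\cdot\rangle\ge0$ on $\mathcal C$, and $\langle\bar a,z\rangle=H$.

Let $p'$ be $p$ with the coordinates in $J$ set to zero. The fraction of $\|p\|^2$ removed is at most $2k/m$ if $\mu=1$, and at most $2\sqrt{2k/m}$ if $\mu=0$. By (1) and Claim 5.1(a),
$$\|p'\|^2\ge\tfrac12\|p\|^2\ge\eta^2\ell^2n.\tag{4}$$
Define
$$u(y)=\frac{\langle p',y\rangle}{\|p'\|^2},\qquad w=\bar a-H\,\frac{p'}{\|p'\|^2}.$$
By Claim 5.2, $u(z)=1$ and $0\le u\le2$ on $\mathcal C$. Consequently $\langle w,z\rangle=0$ and $\langle w,\cdot\rangle\ge-2H$ on $\mathcal C$. By (4) and Claim 5.4, $\|w\|\le3/\sqrt n$. This proves (i).

*Proof of (ii).* Since $\|w\|\le3/\sqrt n$, we may replace $y$ by its nearest point in $\mathcal C$. So assume $y\in\mathcal C$, and let $\Delta=\operatorname{dist}(y,V_J)$.

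Let $P$ be the projection that sets the coordinates in $J\cap[m]$ to zero. It fixes $w$ and $p'$, and it annihilates $h_t$ for $t\in J\cap[m]$. Put $J'=J\setminus[m]$. For suitable scalars $\theta$ and $\lambda_t$, the vector $Py$ is within $\Delta$ of $\theta Pz+\sum_{t\in J'}\lambda_t(e_t-Pq_t)$. Writing $\lambda=\sum_{t\in J'}\lambda_te_t$ and using Claim 5.1(b), we get
$$Py=\theta Pz+\lambda+\zeta,\qquad\|\zeta\|\le\Delta+\sqrt{2k/n}\,\|\lambda\|\le\Delta+\tfrac14\|\lambda\|.\tag{5}$$
Applying $u$ to (5) gives $u(y)=\theta+u(\zeta)$, so $|\theta|\le2+\|\zeta\|/\|p'\|$.

Now restrict (5) to the coordinates in $J'$, where $y$ and $z$ have entries in $[0,\eta]$. Since $\eta\sqrt{2k}\le\|p'\|$,
$$\|\lambda\|\le\eta\sqrt{2k}\,(1+|\theta|)+\|\zeta\|\le3\eta\sqrt{2k}+2\|\zeta\|\le3\eta\sqrt{2k}+2\Delta+\tfrac12\|\lambda\|.$$
Thus $\|\lambda\|+\|\zeta\|=O(\Delta+\eta\sqrt k)$. Since $Pw=w$ and $\langle w,z\rangle=0$, equation (5) gives $\langle w,y\rangle=\langle w,\lambda+\zeta\rangle$. This proves (ii).

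*Proof of (iii).* If $\mu=0$, averaging $L_1,\dots,L_m$ with weights $(p'_j)^2/\|p'\|^2$ gives
$$\varphi(y)-\varphi(p)\ge\gamma\,(1-u(y)).$$
If $\mu=1$, the uniform average of $L_1,\dots,L_m$ is $\langle p,p-y\rangle$. By Cauchy–Schwarz and (4),
$$\varphi(y)-\varphi(p)\ge\tfrac12\|y-p\|^2\ge\tfrac12\|p'\|^2(1-u(y))^2\ge\tfrac\gamma4(1-u(y))^2.$$
As $\gamma=\eta\ell^4$, the hypothesis forces $u(y)\ge1-1/\ell$ in both cases. Now (3) and $H\le\eta\ell$ give
$$\varphi(y)-\varphi(p)\ge\langle w,y\rangle+Hu(y)\ge\langle w,y\rangle+H-\eta.\qquad∎$$

## 6 Lower bound on error of repair schemes

This section proves Theorem 3.1. Let $\mathcal X$ be the ball of radius $\rho$ around $0$ in $\mathbb R^d$, and let $K=\lceil k\ell\rceil$. Since $KN+k\le5k\ell T$ and $b+6\le6\cdot4^b$,
$$(b+6)(KN+k)\le30\,\ell e^{-\ell}\,T^2\le d.\tag{6}$$
Write $y\in\mathbb R^d$ as $(y^{(1)},\dots,y^{(K)},y^\perp)$, with each $y^{(j)}\in\mathbb R^N$. Let $E=\{y:y^\perp=0\}$. Define the isometric embedding $\iota:\mathbb R^N\to E$ by $\iota v=(v,\dots,v,0)/\sqrt K$.

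Split the coordinates of $y^\perp$ into $k$ non-empty groups of size at most $d/k$. Take a $\frac12$-net of the unit sphere of each group, and let $\mathcal N\subset\mathbb R^d$ be the union of these nets. By Claim A.1,
$$|\mathcal N|\le k\,5^{d/k}\qquad\text{and}\qquad\max_{\nu\in\mathcal N}\langle\nu,y\rangle\ge\frac{\operatorname{dist}(y,E)}{2\sqrt k}.\tag{7}$$

Let $\Phi$ be the maximum of the following convex *pieces*. Each piece depends only on the projection of $y$ onto the subspace listed beside it.

| Piece | Value at $y$ | Subspace |
|---|---|---|
| main piece $t\in[N]$ | $L_t(\iota^{\mathsf T}y)$ | span of $\iota h_t$ |
| copy penalty $j\in[K]$ | $\frac12\operatorname{dist}(y^{(j)},\mathcal C/\sqrt K)$ | $j$th copy of $\mathbb R^N$ |
| net penalty $\nu\in\mathcal N$ | $\frac12\langle\nu,y\rangle$ | span of $\nu$ |

Since $d/k\ge T$, the number of pieces is at most $4T\cdot5^{d/k}\le6^{d/k}$.

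The hard function is
$$f_Q(x)=\Phi(Q^{\mathsf T}x)+\frac\mu2\|x\|^2,$$
where $Q$ is a uniformly random orthogonal matrix. It is $\mu$-strongly convex. Its subgradients on $\mathcal X$ have norm at most $1-2/\ell+\mu\rho\le1$.

**The oracle.** For each piece $\psi$, let $\nabla\psi$ denote its gradient, taken to be $0$ where a copy penalty vanishes. On query $x$, the oracle selects a piece $\psi$ that is maximal at $Q^{\mathsf T}x$ and returns
$$\psi(Q^{\mathsf T}x)+\tfrac\mu2\|x\|^2\qquad\text{and}\qquad Q\,\nabla\psi(Q^{\mathsf T}x)+\mu x.\tag{8}$$
These quantities are determined by $x$, $\psi$ and the restriction of $Q$ to the subspace of $\psi$.

At $x=Q\iota z_t$ the oracle selects main piece $t$. This is well defined because the $z_t$ are distinct. It is valid by Claim 5.3, because all penalties vanish at $\iota z_t$. Elsewhere the oracle selects the first maximal piece in a fixed order.

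By induction and Claim 5.2(c), the iterates are $x_t=Q\iota z_t$, and the projection onto $\mathcal X$ is never active. Moreover,
$$f_Q^*\le f_Q(Q\iota p)=\varphi(p)=\mu\gamma/2.\tag{9}$$

### 6.1 What the decoder can learn

For a sequence $\sigma$ of $k$ pieces, let $U_\sigma$ be the span of $\iota z_{T+2-k},\dots,\iota z_{T+1}$ and the subspaces of the pieces in $\sigma$.

**Lemma 6.1.** For every $(k,b)$-repair scheme, with probability at least $1-2^{-d}$, there is a sequence $\sigma$ for which $y=Q^{\mathsf T}\hat x$ satisfies
$$\operatorname{dist}(y,U_\sigma)\le2^{b+6}\operatorname{dist}(y,E).$$

*Proof.* Fix the seed. We may assume that the decoder makes exactly $k$ queries and is defined on all inputs, including inconsistent ones.

Fix a message $M$ and a sequence $\sigma$, and write $U=U_\sigma$. Run the decoder on $M$ and the true last $k$ iterates. Answer its $i$th query by formula (8) with the $i$th piece of $\sigma$, whether or not that piece is maximal. By induction on the queries, the output $\hat x_{M,\sigma}$ depends on $Q$ only through its restriction to $U$. Put $y_{M,\sigma}=Q^{\mathsf T}\hat x_{M,\sigma}$.

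Let $Q'$ be independent of $Q$ and uniform among the orthogonal maps that fix $U$ pointwise. Then $QQ'$ has the same law as $Q$ and the same restriction to $U$. So $y_{M,\sigma}$ has the same law as $Q'^{\mathsf T}y_{M,\sigma}$. In particular, when the component of $y_{M,\sigma}$ in $U^\perp$ is non-zero, its direction is uniform on the unit sphere of $U^\perp$.

Let $W=(E+U)^\perp\subseteq U^\perp$, with orthogonal projection $P_W$. Only net penalties have subspaces outside $E$, so $\dim W\ge d-KN-k$. Also $\operatorname{dist}(y,E)\ge\|P_Wy\|$ for every $y$. With $\delta=2^{-b-6}$, Claim A.2 and (6) give
$$\Pr\big[\operatorname{dist}(y_{M,\sigma},E)<\delta\operatorname{dist}(y_{M,\sigma},U)\big]\le2^{d/2}\delta^{\,d-KN-k}\le2^{d/2}\,2^{-(b+5)d}.$$
There are at most $2^{bd}6^d$ pairs $(M,\sigma)$. So the probability that this event occurs for some pair is at most $(6\sqrt2/32)^d\le2^{-d}$.

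However the encoder chooses $M$, the true output equals $\hat x_{M,\sigma}$, where $\sigma$ lists the pieces that the oracle actually selects. ∎

### 6.2 Bounding the error

*Proof of Theorem 3.1.* Suppose that the conclusion of Lemma 6.1 holds for $y=Q^{\mathsf T}\hat x$ and $\sigma$. We may assume that $f_Q(\hat x)-f_Q^*\le\eta\ell$, since otherwise we are done. By (9), $\Phi(y)\le\gamma/2+\eta\ell\le\gamma$.

Put $Y_j=\sqrt K\,y^{(j)}$. The copy penalties give
$$\operatorname{dist}(Y_j,\mathcal C)\le2\gamma\sqrt K\qquad(j\in[K]).\tag{10}$$
The net penalties and (7) give $\operatorname{dist}(y,E)\le4\gamma\sqrt k$. Therefore
$$R:=\operatorname{dist}(y,U_\sigma)\le2^{b+8}\gamma\sqrt k.$$

Let $J$ consist of $T+2-k,\dots,T$ and the indices of the main pieces in $\sigma$. Then $|J|\le2k$. The space $V_J$ contains $z_{T+2-k},\dots,z_{T+1}$, because $z_t=(z_{t+1}+\eta_th_t)/(1-\mu\eta_t)$ for $t\ge2$.

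Let $B\subseteq[K]$ be the set of copies whose penalties occur in $\sigma$, so that $|B|\le k$. For each vector of $U_\sigma$, there is a single $v\in V_J$ such that its $j$th block is $v/\sqrt K$ for all $j\notin B$. Applying this to the point of $U_\sigma$ nearest to $y$ gives $\frac1K\sum_{j\notin B}\operatorname{dist}(Y_j,V_J)^2\le R^2$. By Cauchy–Schwarz,
$$\frac1K\sum_{j\notin B}\operatorname{dist}(Y_j,V_J)\le R.\tag{11}$$

Take $w$ from Lemma 5.5, and let $\bar Y=\iota^{\mathsf T}y=\frac1K\sum_jY_j$. Use part (i) for $j\in B$ and part (ii) for $j\notin B$. With (10) and (11), this gives
$$\langle w,\bar Y\rangle\ \ge\ -\frac{2Hk}{K}-O\Big(\frac{R+\gamma\sqrt K+\eta\sqrt k}{\sqrt n}\Big)\ \ge\ -O(\eta).$$
The last step uses $H\le\eta\ell$, $k\ell\le K\le2k\ell$, $\gamma=\eta\ell^4$ and $\sqrt n\ge2^b\sqrt k\,\ell^5$.

Finally, $\Phi(y)\ge F(\bar Y)$ and $\|y\|\ge\|\bar Y\|$. Together with (9), these give
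$$\eta\ell\ \ge\ f_Q(\hat x)-f_Q^*\ \ge\ \varphi(\bar Y)-\varphi(p).$$
By Lemma 5.5(iii), the right side is at least $H-O(\eta)$. By Claim 5.4, this is at least $\eta(\ell/4-3\ln\ell)$ when $\ell\ge\ell_0$. ∎

## 7 Upper bound on error of repair schemes

This section proves Theorem 3.2. The oracle may be noisy, and we write $\mathcal E_t=\mathbb Ef(x_t)-f^*\ge0$. If $y\in\mathcal X$ is determined before the $t$th oracle call, the standard one-step inequality is
$$2\eta_t\,\mathbb E[f(x_t)-f(y)]\le\mathbb E\|x_t-y\|^2-\mathbb E\|x_{t+1}-y\|^2+\eta_t^2.\tag{12}$$

The first lemma is proved in Appendix C, using the moving reference points of Zamani and Glineur [19]. See [8, 20] for related uses of that method.

**Lemma 7.1.** For $1\le n\le T/2$,
$$\frac1n\sum_{t=T-n+1}^T\mathcal E_t\le\eta\Big(\frac14\ln\frac Tn+O(1)\Big).$$

The second lemma combines this with the distance estimate of [5].

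**Lemma 7.2.** There is an absolute constant $c$ such that, for $1\le n\le T/4$ and $T-n<t\le T$,
$$\mathbb E\|x_t-x_{T+1}\|^2\le c\,\eta^2n\ln(T/n).$$

*Proof.* By Lemma 7.1 with $2n$ in place of $n$, some $s\in(T-2n,T-n]$ has $\mathcal E_s=O(\eta\ln(T/n))$. Sum (12) with $y=x_s$. For $s<t'\le T+1$, we obtain
$$\mathbb E\|x_{t'}-x_s\|^2\le\sum_{i=s}^{t'-1}(2\eta_i\mathcal E_s+\eta_i^2)=O\big(\eta^2n\ln(T/n)\big).$$
Apply this with $t'=t$ and $t'=T+1$, and use the triangle inequality. ∎

The third lemma is a standard form of coding with side information [17, 18]. A similar device is used for distributed mean estimation in [2]. The proof is in Appendix C.

**Lemma 7.3.** For every $r>0$, the points of $\mathcal X$ can be given at most $2^{bd}$ labels so that the following holds. From the label of $x$ and any $x'\in\mathcal X$ with $\|x-x'\|\le r$, one can find a point of $\mathcal X$ within $16r2^{-b}$ of $x$.

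*Proof of Theorem 3.2.* If $k4^b<\ell^2$, output $x_{T+1}$. In this case $\ln T\le\ell+2\ln\ell$, so Lemma 7.1 with horizon $T+1$ and $n=1$ gives the result.

Otherwise let $n=\lfloor k4^b/\ell^2\rfloor$ and $r=\eta\,2^b\sqrt{2ck}$. Then $1\le n\le T/4$ and
$$\ln(T/n)\le\ell+2\ln\ell+1\le2\ell.$$
The scheme is as follows.

1. The encoder picks $\tau$ uniformly from $\{T-n+1,\dots,T\}$, independently of the run, and sends the label of $x_\tau$.
2. The decoder applies Lemma 7.3 with $x'=x_{T+1}$ to obtain a point $\tilde x\in\mathcal X$.
3. It runs $k$ steps of SGD from $\tilde x$ with constant step size $\eta$, and outputs the average of the $k$ queried points.

Let $\mathcal G$ be the event $\|x_\tau-x_{T+1}\|\le r$. By Lemma 7.2, $\mathbb E[\|x_\tau-x_{T+1}\|^2\mid\tau]\le r^2/\ell$. So $\Pr[\mathcal G]\ge1-1/\ell$. With an exact oracle the run is deterministic, and $\mathcal G$ always holds.

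On $\mathcal G$ we have $\|\tilde x-x_\tau\|=O(\eta\sqrt k)$. Condition on $\tau$ and on the original run, and sum (12) over the $k$ new steps with $y=x_\tau$. On $\mathcal G$, the conditional expectation of $f(\hat x)-f(x_\tau)$ is then at most
$$\frac{\|\tilde x-x_\tau\|^2}{2\eta k}+\frac\eta2=O(\eta).$$
By Lemma 7.1,
$$\mathbb E\big[(f(\hat x)-f^*)\mathbf 1_{\mathcal G}\big]\le\mathbb E[f(x_\tau)-f^*]+O(\eta)\le\eta\Big(\frac\ell4+\frac12\ln\ell+O(1)\Big).$$
This proves the theorem for $\ell\ge\ell_0$. ∎

**Remark 7.4.** The encoder can work online: it overwrites its message every $n$ steps, starting from a uniformly random offset.

## A Standard results

**Claim A.1.** A subset of a ball of radius $R$ in $\mathbb R^d$ whose pairwise distances exceed $\varepsilon$ has at most $(1+2R/\varepsilon)^d$ points. In particular, the unit sphere has a $\frac12$-net with at most $5^d$ points, and such a net satisfies $\max_\nu\langle\nu,y\rangle\ge\|y\|/2$.

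*Proof.* The balls of radius $\varepsilon/2$ around the points are disjoint, so the first statement follows by comparing volumes. For the second, take a maximal such subset of the sphere with $\varepsilon=\frac12$, and use its point nearest to $y/\|y\|$. ∎

**Claim A.2.** Let $\xi$ be uniform on the unit sphere of $\mathbb R^{d_1}$, and let $W$ be a subspace of dimension $d_2$. Then $\Pr[\|P_W\xi\|<\delta]\le2^{d_1/2}\delta^{d_2}$ for all $\delta>0$.

*Proof.* Write $\xi=G/\|G\|$ with $G$ standard Gaussian. By Markov's inequality, the probability is at most
$$\mathbb E\exp\Big(\frac{\|G\|^2}4-\frac{\|P_WG\|^2}{4\delta^2}\Big)=2^{(d_1-d_2)/2}\Big(\frac12+\frac1{2\delta^2}\Big)^{-d_2/2}\le2^{d_1/2}\delta^{d_2}.\qquad∎$$

**Claim A.3** (cf. [14]). If $\mu=1$, then $\mathbb E\|x_t-x^*\|^2\le1/t$ for $t\ge3$.

*Proof.* Strong convexity gives $\langle g,x_t-x^*\rangle\ge\|x_t-x^*\|^2$ for $g\in\partial f(x_t)$. Hence
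$$\mathbb E\|x_{t+1}-x^*\|^2\le(1-2/t)\,\mathbb E\|x_t-x^*\|^2+1/t^2.$$
Taking $t=2$ gives the base case. The induction step is $(t-1)/t^2\le1/(t+1)$. ∎

## B Omitted proofs for the lower bound

*Proof of Claim 5.1.* (a) We have $\|p\|^2=\gamma\sum_{j\le m}\omega_{j,m}\ge\gamma\eta m$. If $\mu=1$, the sum is $1$. If $\mu=0$, it is at most $2\sqrt m$, and $2\gamma\sqrt m=2\ell^4\sqrt{m/T}\le3/\ell$ by (1).

(b) Since $s_j$ is non-decreasing in $j$,
$$\frac1{s_t}\Big\|\sum_{j<t}a_je_j\Big\|\le\frac12\Big(\sum_{i\ge n}i^{-2}\Big)^{1/2}\le\frac1{\sqrt{2n}}.$$
Also $s_t\ge1/(2\ell^{10})$, so $\mu\|p\|/s_t\le2\ell^{12}/\sqrt T\le1/(4\sqrt n)$ by (1). Add the two bounds.

(c) For $t>m$, $\|h_t\|\le\kappa(1+1/\sqrt n)\le1-2/\ell$. For $t\le m$,
$$\|h_t\|^2=\gamma/\omega_{t,m}\le\gamma/\eta_m\le\ell^4\sqrt{m/T}\le2/\ell.\qquad∎$$

*Proof of Claim 5.2.* For $j\le m$ we have $h_j=-(p_j/\omega_{j,m})e_j$. By (2), $z_{t+1,j}=0$ for $j>t$, and
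$$z_{t+1,j}=\begin{cases}(m/t)^\mu\,p_j&(j\le t\le m),\\p_j&(j\le m\le t),\\\omega_{j,t}s_j-a_j\sum_{i=j+1}^t\omega_{i,t}&(m<j\le t).\end{cases}$$
For $\mu=1$, the middle line is the identity $(mp_j+(t-m)p_j)/t=p_j$. The last line is at most $\eta_j\,j/T\le\eta$. It is at least $\omega_{j,t}(s_j-(T-j)a_j)\ge\eta s_j/2$. This proves (a) and (b).

For (c), suppose first that $\mu=0$. Then $z_{t,j}\le p_j$ for $j\le m$, so $\langle p,z_t\rangle\le\|p\|^2$. Also
$$\|z_t\|^2\le\|p\|^2+\sum_{j\le T}j/T^2\le1.$$
Now suppose that $\mu=1$. The formulas give $\langle p,z_{t+1}\rangle=\gamma=\|p\|^2$ for all $t\ge1$. For $t\le m$, we have $\|z_{t+1}\|^2=\gamma m/t\le2\ell^{-6}$. For $t>m$, we have $\|z_{t+1}\|^2\le\gamma+T\eta^2\le2\ell^4/T$. Both bounds are at most $\rho^2$. ∎

*Proof of Claim 5.4.* For $m<j\le T$ we have $s_j^2\ge\kappa^2(1-2(T-j)/T)$ and $T-j\le N-j$. By Claim 5.2(b),
$$H\ge\frac\eta4\sum_{j=m+1}^T\frac{s_j^2}{N-j}\ge\frac{\eta\kappa^2}4\Big(\ln\frac{N-m}n-2\Big).$$
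By (1), $(N-m)/n\ge e^\ell/(4\ell^{10})$. Since $\kappa^2\ge1-6/\ell$, the lower bound follows. For the upper bound,
$$H\le\frac\eta2\sum_{i=n}^N\frac1i\le\frac\eta2\Big(1+\ln\frac Nn\Big)\le\eta\ell.\qquad∎$$

## C Omitted proofs from Section 7

*Proof of Lemma 7.1.* Let $t_0=\lfloor T/2\rfloor+1$, $t_1=T-n+1$ and $\Sigma=\sum_{t=t_1}^T\eta_t$. Then $t_0\le t_1$ and $\Sigma\ge n\eta$. We define weights $v_t$ together with their tail sums $S_t=\sum_{i=t}^T\eta_iv_i$. Set $v_t=\Sigma^{-1/2}$ for $t_1\le t\le T$, and then set $v_{t-1}=1/S_t$ for $t=t_1,t_1-1,\dots,t_0$.

The weights are non-decreasing, and $v_{t_1-1}=v_{t_1}$. We have $S_{t_1}^2=\Sigma$. For $t_0\le t<t_1$ we have $S_t=S_{t+1}+\eta_t/S_{t+1}$, so $S_t^2\ge S_{t+1}^2+2\eta$. Hence
$$v_t^2\le\frac1{\eta\,(n+2(t_1-1-t))}\qquad(t_0-1\le t<t_1).\tag{13}$$

Define reference points in $\mathcal X$ by $y_{t_0-1}=x^*$ and $v_ty_t=(v_t-v_{t-1})x_t+v_{t-1}y_{t-1}$. Then $v_t(x_t-y_t)=v_{t-1}(x_t-y_{t-1})$. Apply (12) with $y=y_t$, multiply by $v_t^2/2$, and sum. The distances telescope, giving
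$$\sum_{t=t_0}^T\eta_tv_t^2\,\mathbb E[f(x_t)-f(y_t)]\le\frac12v_{t_0-1}^2\,\mathbb E\|x_{t_0}-x^*\|^2+\frac12\sum_{t=t_0}^T\eta_t^2v_t^2.\tag{14}$$

By convexity, $v_t(\mathbb Ef(y_t)-f^*)\le\sum_{i=t_0}^t(v_i-v_{i-1})\mathcal E_i$. So the left side of (14) is at least $\sum_t\pi_t\mathcal E_t$, where
$$\pi_t=\eta_tv_t^2-(v_t-v_{t-1})S_t=v_{t-1}S_t-v_tS_{t+1}.$$
By the choice of weights, $\pi_t=0$ for $t<t_1$ and $\pi_t=\eta_t/\Sigma$ for $t\ge t_1$.

We now bound the right side of (14). The diameter bound or Claim A.3 gives $\mathbb E\|x_{t_0}-x^*\|^2\le4\eta^2T$, and (13) gives $v_{t_0-1}^2\le2/(\eta T)$. So the first term is $O(\eta)$. The summands with $t\ge t_1$ also contribute $O(\eta)$.

For the remaining summands, use (13) and $\eta_t^2\le\eta^2(1+6(T-t)/T)$. Put $i=t_1-1-t$, so that $T-t\le n+2i$. Their contribution is at most
$$\frac\eta2\sum_{i=0}^T\Big(\frac1{n+2i}+\frac6T\Big)\le\frac\eta4\ln\frac Tn+O(\eta).$$

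Finally, for $t\ge t_1$ we have $1/n\le(\eta_{t_1}/\eta)\,\pi_t\le(1+2n/T)\,\pi_t$. The lemma follows because $(n/T)\ln(T/n)\le1$. ∎

*Proof of Lemma 7.3.* If $2^b\le16$, return $x'$. Otherwise let $\varepsilon=16r2^{-b}<r$. Take a maximal set $Z\subseteq\mathcal X$ whose pairwise distances exceed $\varepsilon$. Every point of $\mathcal X$ is within $\varepsilon$ of $Z$.

By Claim A.1, a ball of radius $4r$ contains at most $(9r/\varepsilon)^d\le2^{bd}$ points of $Z$. So we can greedily color $Z$ with at most $2^{bd}$ colors, such that distinct points within distance $4r$ get different colors.

Label $x$ by the color of its nearest point in $Z$. That point is within $2r$ of $x'$, and no other point of its color is. The decoder returns it. (If no point of the given color is within $2r$ of $x'$, the decoder returns $x'$.) ∎
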